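# Nonparametric Importance Sampling and the Local Complexity of Log-Smooth Targets

Claude

*Autonomous unpublished manuscript*

*Extended Abstract.* Convergence rates for nonparametric importance sampling say little about the effort that one particular target requires, especially if it is sharply peaked or concentrated near a ridge. This article determines that effort. We consider $Z=\int e^{\ell}d\mu$, where $\mu$ is any known finite measure on the unit cube and $\ell$ is Hölder smooth with known order $s>0$ and known constant $B$. Cost is the number of exact evaluations of $\ell$. Other computation is not counted, and constants may depend on $s$ and on the dimension.

For every target whose Hölder constant is at most $B/2$, we find the local minimax cost of reaching relative error $\varepsilon\le 1/20$ with an arbitrary randomized algorithm. Up to constant factors in the cost and in $B$, it is the least $n$ for which an exponential $n$-point quantization error of the target falls below $\varepsilon\sqrt n$. The result is non-asymptotic. A single importance sampler, which has no bin width or pilot size to tune, attains the local cost within a factor $O(\log(2+B))$. For $s>1$ this factor is unavoidable for some measures $\mu$. For $s\le1$ it disappears if the benchmark is taken at a constant multiple of $B$. The same characterization holds for the hardest posterior probability. For a fixed continuous integrand and a target with a density, we also obtain the asymptotic cost of self-normalized estimation.

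## 1. INTRODUCTION

Importance sampling (IS) estimates an integral
$$Z=\int f\,d\mu,\qquad f=e^{\ell},$$
from weighted draws of a proposal distribution. In Bayesian inference $\mu$ is the prior, $\ell$ the log-likelihood, $Z$ the evidence, and the target $\pi=f\mu/Z$ the posterior. A known non-negative factor, such as a payoff or the indicator of a rare event, can be absorbed into $\mu$. The variance-minimizing proposal for $Z$ is $\pi$. For the self-normalized estimator of $I_\varphi=\int\varphi\,d\pi$ it is proportional to $|\varphi-I_\varphi|\pi$.

Nonparametric importance sampling (NIS) learns these proposals from a pilot sample. With $N$ evaluations in dimension $d$, Zhang (1996) obtained a mean square error (MSE) of order $N^{-(d+8)/(d+4)}$ using kernel estimators. Neddermeyer (2009) obtained this rate with the cheaper linear blend frequency polygon. He also showed that self-normalized NIS asymptotically reaches the variance of the best fixed proposal.

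The main attraction of NIS is that the user need not study the integrand beforehand. This raises two questions. How many evaluations does a given target require of someone who has studied it and may use any method? How close can an automatic method come to that number?

Worst-case theory does not answer them. The best root MSE over a Hölder ball of order $s$ is of order $N^{-1/2-s/d}$ (Bakhvalov 1959; Novak 1988). Holzmüller and Bach (2025) put the smoothness assumption on $\ell$ and track its constant $B$, which typically grows in proportion to the number of observations. Cai and Scarlett (2024) treat kernel classes. In the worst case about $B^{d/s}$ evaluations, up to logarithms, are needed for any accuracy at all. Individual posteriors can be far easier.

We answer both questions through one functional. Let $r_S(x)$ be the distance from $x$ to a set $S$ in the maximum norm, and put
$$D_n(b)=\min_{1\le|S|\le n}\int\big(e^{b\,r_S(x)^s}-1\big)\,d\pi(x),\qquad \mathcal N(b,\varepsilon)=\min\{n\ge1:\ D_n(b)\le\varepsilon\sqrt n\}.\tag{1}$$
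Suppose that $\mu$ lives on the unit cube, that $s$ and $B$ are known, and that $\ell$ has Hölder constant at most $B/2$. We show that the local minimax number of evaluations lies between $c\,\mathcal N(cB,\varepsilon)$ and $C\,\mathcal N(4B,\varepsilon)$. The constants depend only on $d$ and $s$. The measure $\mu$ may be discrete or singular, and the lower bound covers all adaptive randomized methods, including those that use derivatives. We then give a sequential NIS algorithm that loses at most a factor of order $\log(2+B)$, and we prove that for $s>1$ no algorithm has a smaller loss for all $\mu$.

The closest earlier results are the following. Creutzig et al. (2009) bound the randomized error of integrating Lipschitz functions against a known measure in terms of its quantization numbers. That problem is linear, whereas here the measure to be quantized is itself unknown. Instance-dependent bounds are known for univariate Lipschitz integration (Baran et al. 2008) and for certified Lipschitz optimization (Bachoc et al. 2021). Carpentier and Munos (2012) and Plaskota et al. (2022) analyze integrand-dependent allocation for particular Monte Carlo schemes. Powers of the target appear as sampling densities in Coste and Goldman (2026) and Bandoni et al. (2026).

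Several of our tools are borrowed. The envelopes descend from Piyavskii (1972) and from adaptive rejection sampling (Gilks and Wild 1992; Achddou et al. 2019). The analysis of the pilot adapts that of $k$-means++ seeding (Arthur and Vassilvitskii 2007; Aggarwal et al. 2009). The lower bounds use Bakhvalov's random bumps and a nested construction in the style of Nemirovski and Yudin (1983).

Section 2 treats the estimation of $Z$ and Section 3 self-normalized estimation. Section 4 discusses implementation, and Section 5 evaluates (1) in four examples. Proofs are collected in the appendices.

## 2. SEQUENTIAL NONPARAMETRIC IMPORTANCE SAMPLING

Let $\mathcal X=[0,1]^d$, let $|\cdot|$ be the maximum norm, and put $k=\lceil s\rceil-1$. The class $\mathcal H(B)$ consists of the functions $\ell$ such that for each $z\in\mathcal X$ some polynomial $T_z$ of degree at most $k$ satisfies
$$|\ell(x)-T_z(x)|\le B|x-z|^s\qquad(x\in\mathcal X).$$
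The polynomials are not bounded, so $\pi$ can be arbitrarily concentrated. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and $s$.

Fix $\eta>0$ with $e^{4\eta}\le1+\varepsilon/2$. A *probe* at $z$ uses $k_d=\binom{k+d}{d}$ evaluations and returns a polynomial $P_z$ with $|\ell(x)-P_z(x)|\le B|x-z|^s+\eta$ on $\mathcal X$ (see Section 4.2). For a set $S$ of probed points define
$$\Delta=Br_S^s+\eta,\qquad w=e^{2\Delta}-1,$$
$$f^+(x)=\exp\min_{z\in S}\{P_z(x)+B|x-z|^s+\eta\},\qquad f^-=e^{-2\Delta}f^+ .$$
Then
$$e^{-2\Delta}f\le f^-\le f\le f^+\le e^{2\Delta}f.\tag{2}$$
We write $Z^\pm=\int f^\pm d\mu$ and $G=Z^+-Z^-=\int wf^-d\mu$.

---

**Algorithm 1 – Sequential Nonparametric Importance Sampling**

*Step 1: Proposal estimation*

- Probe an arbitrary point. Let $M$ count the probes made so far.
- While $G>2\varepsilon\sqrt M\,Z^-$: draw a point from the distribution proportional to $wf^+\mu$, probe it, and update $w$ and $f^\pm$.

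*Step 2: Importance sampling*

- Draw $x^1,\dots,x^M$ independently from the proposal $wf^-\mu/G$.
- Return
$$\hat Z=Z^-+\frac GM\sum_{i=1}^M\omega^i,\qquad\omega^i=\frac{f-f^-}{f^+-f^-}(x^i)\in[0,1].$$

---

The lower envelope serves as a control variate, and IS is applied to the remainder. The total number of evaluations is $N=(k_d+1)M$.

**Assumption 1** The measure $\mu$ is a known, finite, non-zero Borel measure on $\mathcal X$. The numbers $s,B>0$ are known, and $0<\varepsilon\le1/20$.

**Assumption 2a** $\ell\in\mathcal H(B)$.

**Assumption 2b** $\ell\in\mathcal H(B/2)$.

By an *algorithm* we mean any measurable randomized procedure that chooses its evaluation points and its stopping time adaptively. It is *$\varepsilon$-accurate* at $\ell$ if $\mathbf E(\hat Z/Z-1)^2\le\varepsilon^2$. An algorithm built for a single $\ell$ could simply store the answer, so a local benchmark needs a neighborhood. We let the competitor choose it.

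**Definition.** The *local complexity* $N^*(\ell,\varepsilon)$ is the least integer $n\ge1$ for which there are a set $T$ of at most $n$ points and an algorithm with the following property. At every $\ell'\in\mathcal H(B)$ that agrees with $\ell$ on $T$, the algorithm is $\varepsilon$-accurate and makes at most $n$ evaluations on average. Both $T$ and the algorithm may depend on $\ell$.

Thus the competitor knows $\ell$, receives an ideal pilot for free, and need only succeed on targets consistent with that pilot. Consider any two-stage method that fixes its sample size after the pilot and is $\varepsilon$-accurate on $\mathcal H(B)$ conditionally on the pilot. Such a method makes at least $N^*(\ell,\varepsilon)$ evaluations at $\ell$ itself. Algorithm 1 is of this kind.

**Theorem 1.** *Under Assumptions 1 and 2b,*
$$c\,\mathcal N(cB,\varepsilon)\le N^*(\ell,\varepsilon)\le k_d\,\mathcal N(4B,\varepsilon).$$
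*The lower bound remains valid if every evaluation also returns all derivatives that exist at the point.*

*Proof.* See Appendix A.

The upper bound uses an optimal quantizer of $\pi$, which is not available in practice. The next theorem shows that Algorithm 1 finds an adequate substitute.

**Theorem 2.** *Suppose Assumptions 1 and 2a hold. Algorithm 1 stops almost surely. Conditionally on Step 1, $\hat Z$ is positive, unbiased and $\varepsilon$-accurate, and $\mathbf P(|\hat Z/Z-1|>t\varepsilon)\le2e^{-t^2/2}$ for $t>0$. Moreover:*

*(a) For every $\kappa>0$, with $n=\mathcal N(\kappa B,\varepsilon)$,*
$$\mathbf E N\le C(d,s,\kappa)\,\min\{n\log(2+B),\ n+B^{d/s}\}.$$

*(b) If $s\le1$, then $\mathbf EN\le66\,\mathcal N(24B,\varepsilon)$ in every dimension.*

*Proof.* See Appendix A.

Taking for $\kappa$ the constant of Theorem 1 compares the algorithm with the benchmark at the same value of $B$.

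**Corollary 3.** *Under Assumptions 1 and 2b, with $N^*=N^*(\ell,\varepsilon)$,*
$$N^*\le\mathbf EN\le C\min\{N^*\log(2+B),\ N^*+B^{d/s}\}.$$

The loss does not grow as $\varepsilon$ decreases, and it is bounded once $N^*\ge B^{d/s}$. The constants multiplying $B$ in Theorem 1 have a similarly limited effect. Indeed, apply Theorems 1 and 2(a) with a large multiple of $B$ in place of $B$. This shows that, for fixed $K\ge1$, the ratio $\mathcal N(KB,\varepsilon)/\mathcal N(B/K,\varepsilon)$ is $O(\log(2+B))$, and is $O(1)$ once the denominator exceeds $B^{d/s}$.

For $s>1$ the logarithm cannot be removed, even if the benchmark is taken at an arbitrarily large multiple of $B$.

**Theorem 4.** *Let $s>1$, $d\ge1$, $K\ge4$ and $\varepsilon=1/20$. For all sufficiently large $B$ there are a finitely supported $\mu$ and a finite family $\mathcal F\subset\mathcal H(B/2)$ with the following properties.*

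*(a) Every member has $\mathcal N(KB,\varepsilon)=1$, and hence $N^*\le k_d$.*

*(b) Every algorithm that is $\varepsilon$-accurate on all of $\mathcal F$ makes at least $c(s,K)\log B$ evaluations on average at some member.*

*Proof.* See Appendix A.

For $s>1$, the worst-case price of not having studied the integrand is therefore exactly of order $\log B$. Theorem 2(b) shows that Theorem 4 fails for $s\le1$.

## 3. SEQUENTIAL NONPARAMETRIC SELF-NORMALIZED IMPORTANCE SAMPLING

We turn to $I_\varphi$ for a known measurable $\varphi:\mathcal X\to[0,1]$. Define $N^*_\varphi(\ell,\varepsilon)$ like $N^*$, with accuracy meaning $\mathbf E(\hat I-I_\varphi)^2\le\varepsilon^2$. One run of Algorithm 1 produces the positive measure
$$\hat\nu=f^-\mu+\frac GM\sum_{i=1}^M\omega^i\delta_{x^i},$$
and hence the estimator $\hat I_\varphi=\hat\nu(\varphi)/\hat\nu(1)$ for every $\varphi$.

**Theorem 5.** *Under Assumptions 1 and 2a, $\mathbf E(\hat I_\varphi-I_\varphi)^2\le4\varepsilon^2$ for every measurable $\varphi:\mathcal X\to[0,1]$. Under Assumptions 1 and 2b,*
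$$c\,\mathcal N(cB,\varepsilon)\le\sup_\varphi N^*_\varphi(\ell,\varepsilon)\le4k_d\,\mathcal N(4B,\varepsilon),$$
*and the lower bound holds already for indicator functions.*

*Proof.* See Appendix A.

The hardest posterior probability thus obeys the same bounds as the evidence. A particular $\varphi$ may be easier. To exploit this we follow Neddermeyer (2009) and center $\varphi$ at a preliminary estimate. In Algorithm 2 all probes use $e^{4\eta}=1+\varepsilon/32$.

---

**Algorithm 2 – Sequential Nonparametric Self-Normalized Importance Sampling**

*Step 1: Centering*

- Put $\delta=1/\log(1/\varepsilon)$. Probe a grid of $O(1+(B/\delta)^{d/s})$ points, so that $w\le\delta$ on $\mathcal X$.
- Compute $\breve I=\int\varphi f^-d\mu/Z^-$, $\ v=|\varphi-\breve I|+\delta$, and $\bar v=\int vf^-d\mu/Z^-$.

*Step 2: Self-normalized importance sampling*

- Starting from these probes, run Algorithm 1 for the measure $v\mu$ with tolerance $\varepsilon'=\varepsilon/(8\bar v)$. Call the resulting measure $\hat\nu_v$.
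- Return $\tilde I_\varphi=\hat\nu_v(\varphi/v)/\hat\nu_v(1/v)$.

---

Write $\|g\|_\gamma=(\int|g|^\gamma dx)^{1/\gamma}$ with $\gamma=d/(d+s)$.

**Theorem 6.** *Suppose Assumptions 1 and 2b hold, $\pi$ has a Lebesgue density $p$, the function $\varphi:\mathcal X\to[0,1]$ is continuous, and $J=\|(\varphi-I_\varphi)p\|_\gamma>0$. Algorithm 2 has MSE at most $\varepsilon^2$. For all $\varepsilon$ below a threshold that depends on the problem, both its expected number of evaluations and $N^*_\varphi(\ell,\varepsilon)$ lie between $c$ and $C$ times*
$$(BJ/\varepsilon)^{2d/(d+2s)}.$$

*Proof.* See Appendix A.

The classical optimal asymptotic variance of self-normalized IS is $\|(\varphi-I_\varphi)p\|_1^2N^{-1}$. Theorem 6 gives its counterpart for arbitrary algorithms, which is $B^2\|(\varphi-I_\varphi)p\|_\gamma^2N^{-1-2s/d}$ up to constants.

## 4. APPLYING SEQUENTIAL NONPARAMETRIC IMPORTANCE SAMPLING

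### 4.1 Parameter Selection

Only $s$, $B$ and $\varepsilon$ must be supplied. The local resolution is set by the spacing of the probes, and the pilot size by the stopping rule. Overstating $B$ preserves the accuracy guarantee but may increase the cost. Understating it voids the guarantee.

### 4.2 Implementing a Probe

For $s\le1$ take $P_z=\ell(z)$. Otherwise choose $0<h\le1/(2k)$ and signs $\sigma_i$ that point from $z$ toward the farther face of the cube. Let $P_z$ be the polynomial of total degree at most $k$ that interpolates $\ell$ at the $k_d$ points
$$z+h(\sigma_1j_1,\dots,\sigma_dj_d),\qquad j_i\in\mathbb N_0,\quad j_1+\dots+j_d\le k.$$
At these points $|P_z-T_z|\le B(kh)^s$. The Lagrange basis polynomials are bounded by $Ch^{-k}$ on $\mathcal X$, so $|P_z-T_z|\le CBh^{s-k}$ there. Since $s>k$, this is at most $\eta$ for small $h$.

### 4.3 Computational Remarks

Integrating the envelopes and sampling from them require no evaluations of $\ell$, and we assume that both are done exactly. We give no bound on their running time. The results are therefore most relevant when the likelihood dominates the cost. Probes with small $h$ also require precise evaluations. If derivatives are available, $P_z=T_z$ can be used directly.

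## 5. EXAMPLES

Assumptions 1 and 2b are in force. The claims are verified in Appendix B.

**Example 1.** Let $\pi$ be fixed, with Lebesgue density $p$. For small $\varepsilon$, both $N^*$ and $\mathbf EN$ are within constant factors of $(B\|p\|_\gamma/\varepsilon)^{2d/(d+2s)}$. For $s=2$ this corresponds to an MSE of order $N^{-(d+4)/d}$, as opposed to $N^{-(d+8)/(d+4)}$. The exponent is Bakhvalov's. Theorem 1 adds that the dependence on the target through $\|p\|_\gamma$ is optimal.

**Example 2.** If $\pi$ is uniform and $B\ge2$, then $N^*\ge c(B/\log B)^{d/s}$. A flat target is expensive because a peak could be hidden anywhere.

In the remaining examples $s>2$, and $\pi$ is concentrated at scale $a\in(0,1]$ near a set $F\subset\mathcal X$:
$$\int\exp(r_F^2/a^2)\,d\pi\le\Lambda,\qquad B\le\Lambda a^{-2}.\tag{3}$$
Constants may also depend on $\Lambda$ and on $d_0$ below. With $m$ observations, the typical scaling is $a=m^{-1/2}$ up to a constant.

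**Example 3.** If $F$ has at most $\Lambda$ points, then
$$N^*\le C\{1+(Ba^s/\varepsilon)^{2d/(d+2s)}\}.$$
Under the scaling above, $Ba^s=O(m^{1-s/2})$. For fixed $\varepsilon$, Algorithm 1 therefore needs $O(\log m)$ evaluations on average, without knowing the number or the location of the modes.

**Example 4.** Let $F$ be a ridge of dimension $d_0>0$, in the following sense. For every $r\le1$, the set $F$ is covered by $\Lambda r^{-d_0}$ balls of radius $r$, and every ball of radius $r$ has $\pi$-mass at most $\Lambda r^{d_0}$. Put $n_0=(B/\varepsilon)^{2d_0/(d_0+2s)}$. If $\max\{1,B^{d_0/s}\}\le n_0\le a^{-d_0}$, then
$$cn_0\le N^*\le Cn_0 .$$
In this range the exponent involves only the dimension of the ridge. By Corollary 3, Algorithm 1 attains it up to the factor $\log(2+B)$, with no separate dimension reduction.

## 6. CONCLUDING REMARKS

The cost of integrating a given log-smooth target is governed by how well the target can be quantized. Where $Br_S^s$ is large, the exponential in (1) measures the effort of excluding hidden mass. Where it is small, (1) reduces to the ordinary quantization error. Drawing pilot points in proportion to the remaining uncertainty handles both tasks.

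Several questions remain. The constants in Theorem 1 deteriorate with the dimension. Theorem 4 uses a specially constructed prior, and the loss may be smaller for particular priors. For an individual $\varphi$ our characterization is only asymptotic. Finally, we have not treated noisy evaluations or unknown smoothness.

## APPENDIX A

Put $\psi_b(r)=e^{br^s}-1$. Let $Q(y,r)$ be the closed ball of radius $r$ about $y$, and call $Q(y,2r)$ its double. For a finite measure $\nu$ on $\mathcal X$, let $D_n(b;\nu)$ be the minimum in (1) with $\nu$ in place of $\pi$. The minimum exists by compactness, since moving points of $S$ into $\mathcal X$ coordinatewise does not increase $r_S$ on $\mathcal X$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $Q(0,1)$ and is supported in the interior of $Q(0,2)$.

**Lemma A.** *Let $b,\tau>0$, $m\ge1$ and $n=3^{d+2}m$, and suppose $D_n(b;\nu)>n\tau$. Then there are functions $g_1,\dots,g_m\ge0$ with the following properties.*

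*(i) Each $g_i$ is a finite sum of multiples of functions $\chi((\cdot-y)/r)$ with $y\in\mathcal X$ and $\nu(Q(y,r))>0$. The doubles of all balls used are pairwise disjoint.*

*(ii) $\sum_i\theta_ig_i\in\mathcal H(C_0b)$ for all $\theta_i\in[0,1]$, where $C_0=C_0(d,s)$.*

*(iii) $\int(e^{g_i}-1)\,d\nu=\tau$ for each $i$.*

**Proof.** Consider balls with center in $\mathcal X$ and radius $2^{-j}$, $j\ge0$. The *value* of $Q(y,r)$ is $\nu(Q(y,r))\psi_b(12r)$. We first find $m$ finite groups of balls, each of total value at least $\tau$, with all doubles disjoint.

Call a ball heavy if its value is at least $\tau$. The radii of heavy balls are bounded away from zero. In order of increasing radius, select heavy balls whose doubles miss all doubles selected before, for as long as possible. The selection is finite. If it has at least $n$ members, any $m$ of them serve as the groups.

Otherwise let $S$ consist of their centers and one arbitrary point, so that $|S|\le n$. The double of any heavy ball $Q(y,r)$ meets the double of a selected ball of radius at most $r$. Hence every heavy ball satisfies $r_S(y)\le4r$.

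For each $r=2^{-j}$ with $j\ge3$, tile $\mathcal X$ by the grid of balls of radius $r$, and keep those that meet $\{6r<r_S\le12r\}$. These shells cover $\{r_S>0\}$. A kept ball has $5r<r_S(y)\le13r$, so it is not heavy. The values of the kept balls sum to at least $\int\psi_b(r_S)\,d\nu>n\tau$. Retain finitely many balls of positive value whose total still exceeds $n\tau$.

On the double of a kept ball we have $3r<r_S\le15r$. Doubles are therefore disjoint if their levels $j$ differ by at least three. On one level they are disjoint if their grid indices differ by at least three in some coordinate. Color the balls by level and grid index modulo three. One of the $3^{d+1}$ colors has total value greater than $3m\tau$. Every value is below $\tau$, so this color contains $m$ disjoint groups with totals in $[\tau,2\tau)$.

Now let $g_i$ be the sum of $b(12r)^s\chi((\cdot-y)/r)$ over the $i$th group. Then $\int(e^{g_i}-1)\,d\nu\ge\tau$, and multiplying $g_i$ by a factor in $(0,1]$ gives (iii). The derivatives of order $k$ of each summand are $(s-k)$-Hölder with constant $Cb$, whatever $r$ is. Any two points meet at most two of the supports. The same Hölder bound, doubled, therefore holds for $\sum\theta_ig_i$, and Taylor's theorem gives (ii). ∎

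**Accuracy of Step 2.** Suppose $G\le2\varepsilon\sqrt M Z^-$, and condition on the envelopes. For bounded measurable $g$ we have $\mathbf E\hat\nu(g)=\int gf\,d\mu$. If the variables $g(x^i)\omega^i$ lie in an interval of length $L$, then
$$\operatorname{Var}\hat\nu(g)\le\frac{L^2G^2}{4M}\le L^2\varepsilon^2Z^2.\tag{4}$$
With $g=1$ and $L=1$ this gives unbiasedness and $\varepsilon$-accuracy. Hoeffding's inequality gives the tail bound in Theorem 2, and $\hat Z\ge Z^->0$.

**Proof of Theorem 1.** *Upper bound.* Let $n=\mathcal N(4B,\varepsilon)$, and probe a set that attains $D_n(4B)$. By (2) and Jensen's inequality,
$$\frac{Z^+}{Z^-}\le\frac{\int e^{2\Delta}d\pi}{\int e^{-2\Delta}d\pi}\le\int e^{4\Delta}d\pi\le(1+\varepsilon/2)(1+\varepsilon\sqrt n)\le1+2\varepsilon\sqrt n .$$
Let $T$ be the set of at most $k_dn$ points evaluated. Every $\ell'\in\mathcal H(B)$ that agrees with $\ell$ on $T$ has the same envelopes. By (4), Step 2 with $M=n$ is $\varepsilon$-accurate at $\ell'$.

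*Lower bound.* For an integer $n\ge1$ put
$$n_1=1026\cdot3^{d+2}n,\qquad A=648,\qquad\tau_0=\max\{A\varepsilon/\sqrt n,\ 256A^2\varepsilon^2\}.$$
Choose an integer $K\ge2$, depending only on $d$, such that $K\varepsilon/\sqrt{n_1}+\binom K2\varepsilon^2\ge256\tau_0$ for all $n$ and $\varepsilon$. Put $b=B/(2C_0)$. It suffices to show that
$$n_1<\mathcal N(b/K,\varepsilon)\quad\text{implies}\quad N^*>n.\tag{5}$$

Under the hypothesis of (5), $D_{n_1}(b/K)>\varepsilon\sqrt{n_1}$. Jensen's inequality yields
$$D_{n_1}(b)>(1+\varepsilon\sqrt{n_1})^K-1\ge256\,\tau_0n_1 .$$
Let $\tau=\tau_0$ if $\tau_0\le1/256$, and $\tau=1$ otherwise. Lemma A with $\nu=\pi$ provides $1026n$ functions $g_i$. Keep the $513n$ whose supports have the smallest $\pi$-mass. The complement $E$ of their supports has $\pi(E)\ge1/2$.

Suppose that a set $T$ and an algorithm witness $N^*\le n$. Choose $512n$ of the kept functions whose supports miss $T$. For $\xi\in\{0,1\}^{512n}$, the function $\ell_\xi=\ell+\sum\xi_ig_i$ lies in $\mathcal H(B)$ and agrees with $\ell$ on $T$. Its integral $Z_\xi$ satisfies
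$$Y_\xi:=Z/Z_\xi=\Big(1+\tau\sum_i\xi_i\Big)^{-1}.$$
By Chebyshev's inequality, $|\hat Z/Z_\xi-1|\le2\varepsilon$ with probability at least $3/4$. Hence $\hat Y=Z/\hat Z$ satisfies
$$\mathbf P_\xi(|\hat Y-Y_\xi|\le4\varepsilon)\ge3/4\quad\text{for all }\xi.\tag{6}$$
We show that (6) is impossible with $n$ evaluations on average.

Suppose first that $\tau=1$. Under $\xi=0$, some support is visited with probability at most $1/512$. Switching on the corresponding function changes $Y$ from $1$ to $1/2$, and it changes the run only if that support is visited. As $8\varepsilon<1/2$, this contradicts (6).

Now let $\tau=\tau_0\le1/256$. Draw the $\xi_i$ independently with success probability $p_0=\min\{1/2,(512n\tau)^{-1}\}$. By Markov's inequality, each of the events "$Y_\xi<1/9$" and "more than $8n$ evaluations are made" has probability at most $1/8$.

Reveal $\xi_i$ whenever an evaluation falls in the support of $g_i$. The revealed information determines $\ell_\xi$ near every evaluated point, so it includes all derivatives. Given a completed run with at most $8n$ evaluations, the unrevealed $\xi_i$ keep their prior distribution. Their sum is binomial with variance at least
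$$\sigma^2=128np_0=\min\{64n,\ 1/(4\tau)\}.$$
The choice of $\tau$ gives $\sigma\ge8$ and $\sigma\tau\ge8A\varepsilon$.

The conditions $Y_\xi\ge1/9$ and $|\hat Y-Y_\xi|\le4\varepsilon$ confine $1/Y_\xi$ to an interval of length $81\cdot8\varepsilon=A\varepsilon$ determined by the run. Every atom of a binomial distribution is at most the reciprocal of its standard deviation. The conditional probability of this event is thus at most $(A\varepsilon/\tau+1)/\sigma\le1/4$. Altogether the event in (6) has average probability at most $1/2$, a contradiction. ∎

**Proof of Theorem 2.** It remains to bound $\mathbf EM$. Put $b=\kappa B$, with $\kappa=24$ in case (b), and let $n=\mathcal N(b,\varepsilon)$. Let $S^*=\{z_i\}$ attain $D_n(b)$, write $\rho=r_{S^*}$, and let $C_i$ be a nearest-point partition for $S^*$. Cells with $\pi_i=\pi(C_i)=0$ are never sampled and will be ignored. Define $a_i$ and $\rho_i$ by
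$$a_i=\int_{C_i}\psi_b(\rho)\,d\pi,\qquad\pi_i\,\psi_{b/2}(\rho_i)=2a_i .$$
Then $\sum a_i\le\varepsilon\sqrt n$. By Markov's inequality the *core* $C_i\cap\{\rho\le\rho_i\}$ has mass at least $\pi_i/2$.

Consider a moment at which $t$ probes have been made and the algorithm has not stopped. Write $r=r_S$ and $R_i=r(z_i)$. The next point is drawn with probability proportional to $u\pi$, where $u=wf^+/f$. By (2),
$$e^{2\Delta}-1\le u\le e^{4\Delta}-1\le\tfrac\varepsilon2+\tfrac32\psi_{4B}(r).\tag{7}$$
Let $\mathbf E^-$ denote expectation under $f^-\mu/Z^-$, so that $\mathbf E^-w=G/Z^-$. Since $f^+=(1+w)f^-$,
$$\int wf^+d\mu=Z^-\mathbf E^-[w(1+w)]\ge Z^-(1+\mathbf E^-w)\,\mathbf E^-w=Z^+G/Z^- .$$
Consequently
$$\int u\,d\pi\ge G/Z^->2\varepsilon\sqrt t.\tag{8}$$

Call cell $i$ *open* if $R_i>2\rho_i$ and, in case (a) only, $R_i\le2B^{-1/s}$. For an open cell put $W_i=C_i\cap\{\rho\le R_i/2\}$. This set contains the core. Let $W$ be the union of the $W_i$. In case (a) put
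$$\Gamma=\{r>\max(\theta\rho,B^{-1/s})\},\qquad\theta=\min\{1/2,(\kappa/8)^{1/s}\}.$$
In case (b) put $\Gamma=\emptyset$. The argument has three steps.

*Step A: little mass lies outside $W\cup\Gamma$.* Let $x\in C_i\setminus(W\cup\Gamma)$ and $y=\max\{\rho(x),\rho_i\}$. We claim that $r(x)\le3y$. If not, the inequality $r\le R_i+\rho$ gives $R_i>2y$. Since $x\notin W$, the cell is not open. We are then in case (a) with $R_i>2B^{-1/s}$. But this gives $r(x)>R_i/2>\max\{\rho(x),B^{-1/s}\}$, so $x\in\Gamma$, a contradiction.

It follows that $\psi_{4B}(r(x))\le C_1\psi_{b/2}(y)$ for a constant $C_1\ge1$. In case (b) this holds with $C_1=1$, because $4\cdot3^s\le12$. In case (a) there are two possibilities. If $r\le\theta\rho$, then $\psi_{4B}(r)\le\psi_{b/2}(\rho)$. If $Br^s\le1$, then $\psi_{4B}(r)\le e^4Br^s\le(2e^43^s/\kappa)\psi_{b/2}(y)$.

Since $\int_{C_i}\psi_{b/2}(y)\,d\pi\le3a_i$, inequality (7) gives
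$$\int_{(W\cup\Gamma)^c}u\,d\pi\le5C_1\varepsilon\sqrt n .$$
By (8), for $t\ge t_0=\lceil25C_1^2n\rceil$ the next draw falls in $W\cup\Gamma$ with probability at least $1/2$.

*Step B: a draw in $W_i$ hits the core with probability at least a constant $c_1$.* On $W_i$ we have $R_i/2\le r\le3R_i/2$. In case (a), $\Delta$ is therefore bounded by $3^s+1$ on $W_i$ and varies there by a factor of at most $3^s$. By (7), $u$ varies on $W_i$ by a factor depending only on $s$. The claim follows because the core has mass at least $\pi_i/2$.

In case (b) write
$$u=\exp(\log f^+-\ell+2\Delta)\,(1-e^{-2\Delta}).$$
As $s\le1$, each of $\log f^+$, $\ell$ and $\Delta$ is $s$-Hölder with constant $B$. Also $\Delta/\Delta(z_i)\in[1/2,3/2]$ on $W_i$, and $1-e^{-2\Delta}$ is increasing and concave in $\Delta$. Hence
$$\tfrac12e^{-4B\rho^s}\le u/u(z_i)\le\tfrac32e^{4B\rho^s}\quad\text{on }W_i.$$
The integral of $u/u(z_i)$ over the core is at least $\frac14\pi_ie^{-4B\rho_i^s}$. If $\rho_i=0$, the rest of $W_i$ has no mass. Otherwise we use that $e^{4B\rho^s}/\psi_b(\rho)$ decreases in $\rho$. The integral over the rest of $W_i$ is then at most
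$$\frac32\,\frac{a_ie^{4B\rho_i^s}}{\psi_b(\rho_i)}=\frac34\,\frac{\pi_ie^{4B\rho_i^s}}{e^{12B\rho_i^s}+1}\le\frac34\,\pi_ie^{-4B\rho_i^s}.$$
So $c_1=1/4$ in case (b).

*Step C: counting.* Call a draw a *success* if it lies in $\Gamma$ or in the core of an open cell. For $t\ge t_0$, its conditional probability is at least $c_2=c_1/4$ in case (a), and at least $c_2=1/8$ in case (b).

After a draw in the core of cell $i$ we have $R_i\le\rho_i$, and the cell is never open again. There are at most $n$ successes of this type.

Draws in $\Gamma$ occur only if $B>1$. They are more than $B^{-1/s}$ apart, so there are at most $CB^{d/s}$ of them. They can also be counted cell by cell. At most $3^d$ of those in $C_i$ have $\rho\le B^{-1/s}$. Those with $2^{-j-1}<\rho\le2^{-j}$ are more than $\theta2^{-j-1}$ apart, so there are at most $(1+4/\theta)^d$ for each $j$. Only $1+s^{-1}\log_2B$ values of $j$ are relevant. The number of draws in $\Gamma$ is thus at most
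$$H=C(d,s,\kappa)\min\{n\log(2+B),B^{d/s}\}.$$

Summing the success probabilities gives $c_2\sum_{t\ge t_0}\mathbf P(M>t)\le n+H$. Therefore $\mathbf EM\le t_0+(n+H)/c_2$, which proves (a). In case (b) we may take $H=0$, so $\mathbf EM\le33n$, and $N=2M$. If the algorithm starts from several probes, the same proof applies with their number added to $t_0$. ∎

**Proof of Theorem 4.** All functions will depend only on the first coordinate $t$, and $\mu$ will be supported on the first axis. Fix $\lambda\le1/10$. For a sign sequence $\sigma$ of length $j\ge0$ put
$$t_\sigma=\tfrac12+\sum_{i\le j}\sigma_i\lambda^i,\qquad J_\sigma=[t_\sigma-\lambda^j/2,\ t_\sigma+\lambda^j/2].$$
The intervals of the two extensions of $\sigma$ are disjoint and lie in the middle half of $J_\sigma$. Write $\sigma|i$ for the first $i$ signs.

Let $\zeta$ and $\zeta_0$ be smooth and supported in $(-1/2,1/2)$, with $\zeta(y)=y$ for $|y|\le1/4$ and $\zeta_0(0)=1$. Let $\beta=c_3B\geq 1$, and let $L$ be the largest integer with $\beta\lambda^{Ls}\ge1$. For $\sigma\in\{\pm1\}^L$ and $\xi\in\{0,1\}$ define
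$$\ell_\sigma(t)=\beta\sum_{i=1}^L\sigma_i\lambda^{(i-1)s}\zeta\Big(\frac{t-t_{\sigma|i-1}}{\lambda^{i-1}}\Big),\qquad\ell_{\sigma,\xi}(t)=\ell_\sigma(t)+\xi\,\zeta_0\Big(\frac{t-t_\sigma}{\lambda^L}\Big).$$
Let $\mathcal F=\{\ell_{\sigma,\xi}\}$, and let $\mu$ put mass $\exp(-\ell_\sigma(t_\sigma))$ at each $t_\sigma$, $\sigma\in\{\pm1\}^L$.

*Smoothness.* Put $\alpha=s-k$ and note that $k\ge1$. The $k$th derivative of the $i$th term is $\alpha$-Hölder with constant $C\beta$ and is bounded by $C\beta\lambda^{(i-1)\alpha}$. It is constant on $J_{\sigma|i}$ and vanishes outside $J_{\sigma|i-1}$.

Given $t$ and $t'$, let $j$ be the largest index with both points in $J_{\sigma|j-1}$. Terms with $i<j$ contribute nothing to the increment of the $k$th derivative. Terms $j$ and $j+1$ contribute at most $C\beta|t-t'|^\alpha$. Later terms contribute only if one of the points lies in $J_{\sigma|j+1}$. The other then lies outside $J_{\sigma|j}$, so $|t-t'|\ge\lambda^j/4$, while these terms total at most $C\beta\lambda^{j\alpha}$. The $\zeta_0$ term has Hölder constant $C\lambda^{-Ls}\le C\beta$. None of these constants depends on $\lambda$. Hence $\mathcal F\subset\mathcal H(B/2)$ for a suitable $c_3=c_3(s)$.

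*Part (a).* Under $\ell_{\sigma,\xi}$ the atom $t_\sigma$ has unnormalized mass $e^\xi$. Let $\sigma'$ first differ from $\sigma$ at index $j$. There are $2^{L-j}$ such sequences, and $|t_{\sigma'}-t_\sigma|\le3\lambda^j$. The mass at $t_{\sigma'}$ is $\exp\{\ell_\sigma(t_{\sigma'})-\ell_{\sigma'}(t_{\sigma'})\}$.

In this difference the terms with $i<j$ cancel, and the terms of $\ell_\sigma$ with $i>j$ vanish. For every $i$ we have $\sigma_i'(t_{\sigma'}-t_{\sigma'|i-1})\ge\lambda^i/2$. So the terms of $\ell_{\sigma'}$ with $i>j$ are positive, and index $j$ contributes at most $-\beta\lambda^{js}\lambda^{1-s}$.

As $s>1$, we can fix $\lambda$ so small that $\lambda^{1-s}\ge4+3^sK/c_3$. Since $\beta\lambda^{js}\ge L-j+1$,
$$\sum_{\sigma'\ne\sigma}e^{\ell_\sigma(t_{\sigma'})-\ell_{\sigma'}(t_{\sigma'})}\,e^{KB|t_{\sigma'}-t_\sigma|^s}\le\sum_{i\ge0}2^ie^{-4(i+1)}<\frac1{20}.$$
Thus $e^\xi\le Z\le e^\xi+1/20$ and $D_1(KB)\le1/20$.

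*Part (b).* Draw $\sigma$ and $\xi$ uniformly. An $\varepsilon$-accurate algorithm identifies $\xi$ with probability at least $3/4$. Answer an evaluation at $t$ as follows. As long as $t$ lies in the interval of the signs revealed so far, reveal the next sign, or reveal $\xi$ if no sign is left. This determines $\ell_{\sigma,\xi}$ near $t$.

After each new sign the process continues with probability at most $1/2$. One evaluation therefore reveals at most two signs on average, conditionally on the past. If $\xi$ is not revealed, it is guessed correctly with probability $1/2$. So $\xi$, and with it all $L$ signs, must be revealed with probability at least $1/2$. The average number of evaluations is thus at least $L/4\ge c(s,K)\log B$. ∎

**Proof of Theorem 5.** We have
$$\hat I_\varphi-I_\varphi=\hat\nu(\varphi-I_\varphi)/Z+(\hat I_\varphi-I_\varphi)(1-\hat Z/Z).$$
The variables $(\varphi(x^i)-I_\varphi)\omega^i$ lie in $[-I_\varphi,1-I_\varphi]$, and $|\hat I_\varphi-I_\varphi|\le1$. By (4), both terms have root mean square at most $\varepsilon$. This proves the first claim. The upper bound on $N^*_\varphi$ follows as in Theorem 1, using tolerance $\varepsilon/2$ and $\mathcal N(b,\varepsilon/2)\le4\mathcal N(b,\varepsilon)$.

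For the lower bound take $\varphi=\mathbf 1_E$, with $E$ as in the proof of Theorem 1. This set was chosen before $T$. Under $\ell_\xi$ its probability is $\pi(E)Y_\xi$. Since $\pi(E)\ge1/2$, an estimator $\hat I$ with MSE at most $\varepsilon^2$ makes $\hat Y=\hat I/\pi(E)$ satisfy (6). Hence (5) holds with $N^*_\varphi$ in place of $N^*$. ∎

**Proof of Theorem 6.** Write $I=I_\varphi$ and $n_\varepsilon=(BJ/\varepsilon)^{2d/(d+2s)}$. We use relation (9) of Appendix B.

*Upper bound.* After the grid is probed, $f^-\ge f/(1+\delta)$ throughout the algorithm. It follows that $|\breve I-I|\le\delta$, that $|\varphi-I|\le v\le|\varphi-I|+2\delta$, and that $\bar v/2\le\int v\,d\pi\le2\bar v$. Also $\varepsilon/16\le\varepsilon'\le1/20$, so $\varepsilon'$ and $\eta$ are admissible in Algorithm 1. Now
$$\tilde I_\varphi-I=\frac{\hat\nu_v((\varphi-I)/v)}{\hat\nu_v(1/v)} .$$
The denominator is at least $\int f^-d\mu\ge Z/2$. The numerator has mean zero, and by (4) with $L=2$ its standard deviation is at most $2\varepsilon'Z\int v\,d\pi\le\varepsilon Z/2$. So the MSE is at most $\varepsilon^2$ conditionally on the probes, for every target consistent with them. In particular $N^*_\varphi$ is at most the cost of Algorithm 2.

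By Theorem 2(a), the expected cost is at most $C(n+1+(B/\delta)^{d/s})$ for any $n$ with $D_n(B;v\pi)\le\varepsilon\sqrt n/16$. Fix $\delta_0>0$ with $\|(|\varphi-I|+\delta_0)p\|_\gamma\le2J$. For small $\varepsilon$ we have $v\le|\varphi-I|+\delta_0$, and (9) provides such an $n\le Cn_\varepsilon$. The remaining terms are $o(n_\varepsilon)$.

*Lower bound.* Replace $\varphi$ by $1-\varphi$ if necessary, and choose $\delta_1>0$ such that the density of $\nu=(\varphi-I)\mathbf 1_{\{\varphi\ge I+2\delta_1\}}\pi$ has $\gamma$-norm at least $cJ$. Let $n=\lfloor c_4n_\varepsilon\rfloor$ and $\tau=5\varepsilon/\sqrt n$. If $c_4=c_4(d,s)$ is small enough, (9) shows that for small $\varepsilon$ Lemma A applies with $m=4n$ and $b=B/(2C_0)$.

Suppose that $T$ and an algorithm witness $N^*_\varphi\le n$. By uniform continuity there is $r_1>0$ such that $\varphi\ge I+\delta_1$ on the double of any ball of radius at most $r_1$ and positive $\nu$-mass. The number of larger balls with disjoint doubles is bounded independently of $\varepsilon$. So for small $\varepsilon$ we can choose $2n$ of the $g_i$ whose supports miss $T$ and meet $\mathcal X$ only in $\{\varphi\ge I+\delta_1\}$. Scale them down so that
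$$\int(\varphi-I)(e^{g_i}-1)\,d\pi=\tau,\qquad\text{and hence}\qquad v_i:=\int(e^{g_i}-1)\,d\pi\le\tau/\delta_1 .$$

Draw $\xi\in\{0,1\}^{2n}$ uniformly. Under $\ell+\sum\xi_ig_i$ the expectation of $\varphi$ is $I+U/V$, where $U=\tau\sum\xi_i$ and $V=1+\sum\xi_iv_i$. As $\varepsilon\to0$ we have $U\le10\varepsilon\sqrt n\to0$ and $\mathbf EV\to1$, and $V$ has standard deviation $O(\varepsilon)$. Thus $(U/V)\,\mathbf EV-U$ has root mean square $o(\varepsilon)$. It follows that $(\hat I-I)\,\mathbf EV$ estimates $U$ with MSE at most $4\varepsilon^2$.

On the other hand, at least $n$ of the $\xi_i$ remain unrevealed on average. Every estimator of $U$ therefore has MSE at least $n\tau^2/4=25\varepsilon^2/4$, a contradiction. ∎

## APPENDIX B

We use two results from quantization theory (Graf and Luschgy 2000, Section 6; Pagès 2018, Chapter 5). For a finite measure $\nu$ on $\mathcal X$, let $q_n(\nu)=\min_{|S|\le n}\int r_S^s\,d\nu$.

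- *Zador's theorem.* If $\nu$ has density $g$, then $n^{s/d}q_n(\nu)\to Q_{d,s}\|g\|_\gamma$, where $0<Q_{d,s}<\infty$.
- *Pierce's lemma.* For every $z$ and $n$, $\ q_n(\nu)\le Cn^{-s/d}\,\nu(\mathcal X)^{1/(s+1)}\big(\int|x-z|^{s+1}d\nu\big)^{s/(s+1)}$.

We have $br^s\le\psi_b(r)\le br^se^{br^s}$. Adding a grid of $o(n)$ points to an optimal quantizer makes $\sup r_S$ tend to zero. Zador's theorem therefore gives, for fixed $b$,
$$n^{s/d}D_n(b;\nu)\to b\,Q_{d,s}\|g\|_\gamma.\tag{9}$$
Example 1 follows from (9), Theorem 1 and Corollary 3.

In Example 2, any $n$ balls of radius $\frac12(2n)^{-1/d}$ cover at most half of the cube. For $n=\mathcal N(cB,\varepsilon)$ this gives $c'Bn^{-s/d}\le\log(1+\sqrt n)$. If $n\le B^{d/s}$, the right side is at most $C\log B$. In either case $n\ge c''(B/\log B)^{d/s}$, and Theorem 1 applies.

For Examples 3 and 4 put $b=4B$. By (3) and $s>2$ there is a constant $r_0>0$ with $2^sbr_0^{s-2}\le1/(2a^2)$. Then $y=\min\{r_0,r_F\}$ satisfies $2^sby^s\le r_F^2/(2a^2)$. Let $S_0$ be a grid of bounded size with $r_{S_0}\le r_0$. Put $\nu=\exp(r_F^2/(2a^2))\pi$. By (3), $\int r_F^j\,d\nu\le Ca^j$ for $0\le j\le s+1$.

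In Example 3, any $S\supset S_0\cup F$ has $r_S\le y$, and hence $\int\psi_b(r_S)\,d\pi\le b\int r_S^s\,d\nu$. Split $\nu$ according to the nearest point of $F$ and apply Pierce's lemma to each part. This gives $D_{\lceil Cn\rceil}(b)\le CBa^sn^{-s/d}$ for all $n$. The claim follows from Theorem 1.

In Example 4 put $h=n_0^{-1/d_0}$. Then $a\le h\le1$ and $Bh^s=\varepsilon\sqrt{n_0}\le1$. Let $S$ be the union of $S_0$ and an $h$-net of $F$, so that $|S|\le Cn_0$ and $r_S\le h+y$. Then
$$\int\psi_b(r_S)\,d\pi\le2^sb\,e^{2^sbh^s}\int(h^s+r_F^s)\,d\nu\le C\varepsilon\sqrt{n_0}.$$
Hence $\mathcal N(4B,\varepsilon)\le Cn_0$. Conversely, $n$ balls of radius $(2\Lambda n)^{-1/d_0}$ carry at most half of the mass. So $D_n(cB)\ge c'Bn^{-s/d_0}$, which gives $\mathcal N(cB,\varepsilon)\ge c''n_0$. Theorem 1 completes the verification.
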